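# Optimal Mixing Time Dependence in Average-Reward Reinforcement Learning with a Few Weakly Connected Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) environments often mix slowly because they consist of a few regions between which the agent rarely moves. Multi-level Monte Carlo actor-critic was designed for such environments. Its sample complexity bound is $\tilde O(\tau^2\epsilon^{-2})$, where $\tau$ is the mixing time, and it needs an accurate linear critic. We determine the exact cost of this kind of slow mixing when no critic features are supplied. If the number of regions and the time to settle in a region are bounded, the dimension-free minimax sample complexity of finding an $\epsilon$-stationary policy from one trajectory is

$$\tilde\Theta\big(\tau\,\epsilon^{-3/2}\min\{\tau,\ \epsilon^{-1}\}\big).$$

The cost is thus quadratic in $\tau$ up to $\tau=1/\epsilon$, and only linear beyond. Our algorithm knows neither the mixing time nor the regions, and its guarantee has no approximation error. The lower bound holds for every algorithm, including those that act off-policy and know $\tau$. Without the region structure, $\Omega(\tau^2)$ samples are needed even at constant accuracy.

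## 1 Introduction

An agent that learns from one continuing trajectory sees dependent data. The usual measure of this dependence is the mixing time $\tau$ of the Markov chains that its policies induce. Many finite-time analyses of average-reward RL treat $\tau$ as a constant, although in continual learning it can be the largest quantity in the problem (Riemer et al., 2022).

Suttle et al. (2023) made this dependence explicit. Their Multi-level Actor-Critic (MAC) needs no knowledge of $\tau$, and their bound for reaching $\|\nabla J\|^2\le\epsilon$ is $\tilde O(\tau^2\epsilon^{-2})$, up to the critic's approximation error. They motivate it by environments made of a few weakly connected regions, such as seasons or tasks. They close by asking whether the factor $\tau$ in their rate $\tau/\sqrt T$ can be made sublinear.

For instance, consider a robot in a building with a few large rooms and narrow doors. One factor of $\tau$ is natural, because the robot must change rooms to measure its long-run reward. A second factor comes from credit assignment: a reward may be due to any of the last $\tau$ actions. Only the few actions taken near a door have a lasting effect, but the learner does not know where the doors are. Can it avoid the second factor anyway?

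We show that it can, precisely when $\tau$ exceeds $1/\epsilon$. Table 1 compares the bounds.

**Table 1.** Transitions needed for $\epsilon$-stationarity in average-reward RL. The critic-based bounds hold up to an approximation error, and treat the smoothness of $J$ and the conditioning of the critic as constants.

| Reference | Sample complexity | Structure used | Matching lower bound |
|---|---|---|---|
| Wu et al. (2020) | $\tilde O(\epsilon^{-5/2})$, $\tau$ hidden | linear critic | no |
| Chen and Zhao (2023) | $\tilde O(\epsilon^{-2})$, $\tau$ hidden | linear critic | no |
| Suttle et al. (2023) | $\tilde O(\tau^2\epsilon^{-2})$ | linear critic | no |
| **This work** | $\tilde O(\min\{\tau^2\epsilon^{-3/2},\ \tau\epsilon^{-5/2}\})$ | a few unknown regions | **yes** |

Our contributions are as follows.

- We develop the Multi-level Actor-Tracker (MAT), which attains the bound in Table 1 without knowing $\tau$. The bound does not depend on the number of states, actions or parameters. MAT replaces the critic by a *tracker*, which maintains the gradient as a sparse combination of observed score vectors.
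- We prove a matching information-theoretic lower bound with five regions, in the ordinary protocol where states, actions and rewards are observed.
- We answer the closing question of Suttle et al. for these environments. The best rate of the form $\tilde O(\tau^a/\sqrt T)$ has $a=3/4$.

### 1.1 Related Works

**Actor-Critic.** MAC builds on Dorfman and Levy (2022). Patel et al. (2024) and Ganesh et al. (2025a) obtain global convergence without a mixing time oracle, under assumptions on the critic and on the expressiveness of the policy class. Arda and Eryilmaz (2026) obtain cubic dependence on $\tau$ for policy mirror descent with linear function approximation.

**Policy Gradient.** Recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018) underlies our factor $\epsilon^{-3/2}$. Ganesh et al. (2025b) use it for average reward with known mixing and hitting times. Dong et al. (2026) use it on one trajectory for a discounted objective, with an error floor. Vemula et al. (2019) showed that exploring in parameter space trades dependence on the horizon for dependence on the dimension. Our bound $\tau\epsilon^{-5/2}$ pays neither price.

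**Lower Bounds.** Chain constructions for stationarity are due to Carmon et al. (2020) and Arjevani et al. (2023). Paczolay et al. (2026) transfer them to a black-box model of policy optimization that hides states and actions, and note that this does not cover the observed-trajectory protocol. We hide latent states behind many observations, as Krishnamurthy et al. (2016) do.

**Borrowed Tools.** Our sensitivity estimate combines splitting (Nummelin, 1978) with the tree formulas behind entrywise perturbation bounds (O'Cinneide, 1993; Solan and Vieille, 2003; see also Thiede et al., 2015). We also use high-order randomized differences (Polyak and Tsybakov, 1990), Gaussian sign measurements (Plan and Vershynin, 2013), denoising by projection onto a polytope (Nikolov et al., 2013), error feedback (Seide et al., 2014), and description-length control of adaptivity (Dwork et al., 2015).

## 2 Problem Formulation

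We consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,p,r)$ with finite state and action spaces and rewards in $[0,1]$. Write $x=(s,a)$. Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\mathbb R^d$, and $\psi_\theta=\nabla\log\pi_\theta$ is the score.

Let $P_\theta$, $\mu_\theta$ and $J(\theta)$ be the induced state kernel, stationary state-action distribution and average reward. The differential value and the advantage are

$$V_\theta(s)=\sum_{t\ge0}\mathbb E_s[r(x_t)-J(\theta)],\qquad A_\theta(x)=r(x)-J(\theta)+\sum_{s'}p(s'|x)V_\theta(s')-V_\theta(s).$$

The policy gradient theorem (Sutton et al., 1999) states that

$$\nabla J(\theta)=\sum_x\lambda_\theta(x)\psi_\theta(x),\qquad \lambda_\theta:=\mu_\theta A_\theta. \tag{1}$$

We call $\theta$ *$\epsilon$-stationary* if $\mathcal G(\theta)^2\le\epsilon$, where

$$\mathcal G(\theta)=\max\{\langle\nabla J(\theta),v\rangle:\ \|v\|\le1,\ \theta+v\in\Theta\}. \tag{2}$$

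For $\Theta=\mathbb R^d$ this is the criterion $\|\nabla J(\theta)\|^2\le\epsilon$ of Table 1. The learner knows the policy class, but not $p$ or $r$. It follows one trajectory of $T$ transitions without resets and may take any actions.

### 2.1 Mixing Times and Regions

The mixing time $\tau^\theta_{mix}$ is the first $t$ at which every row of $P_\theta^t$ is within $1/4$ of the stationary distribution in total variation. It does not say why a chain is slow. The next definition does.

**Definition 2.1 (Regions).** A kernel $P$ has *$k$ regions at time $t_0\ge1$* if there are distributions $\nu_1,\dots,\nu_k$ on $\mathcal S$ and probability vectors $u(s)\in\mathbb R^k$ such that

$$P^{t_0}(s,\cdot)\ \ge\ \tfrac12\sum_{i=1}^k u_i(s)\,\nu_i\qquad\text{for all }s .$$

The regions may overlap, and the chain need not be reversible. Moves between regions may be arbitrarily rare, so for $k\ge2$ the mixing time is unrestricted. Closeness in total variation also suffices: if every row of $P^t$ is within $1/8$ of a mixture of $k$ fixed distributions, then $P$ has $k^2$ regions at time $2t$ (Lemma A.1).

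## 3 Actor-Tracker Method

The inputs are a starting point, the budget $T\ge2$, and a number $\kappa_0\ge1$ that should bound $k\sqrt{t_0}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For a large $C$, set

$$m=\lceil C\log T\rceil,\qquad \kappa=C\kappa_0\log^{3/2}(64T).$$

A *run* has two integer parameters, both at most $T$: a guess $\hat\tau$ of the mixing time and an accuracy level $q$.

### 3.1 Elements of the Estimator

Fix $\pi=\pi_\theta$. A scalar or vector function $g(s,a)$ is *centered* if $\sum_a\pi(a|s)g(s,a)=0$ for all $s$. For real centered $g$ with $\|g\|_\infty<1$, the product $\pi_g=\pi(1+g)$ is a policy.

**Rollouts.** Let $H=32\hat\tau$ and $\gamma=1-1/H$. Let $n$ be the sum of $m$ independent variables with law $(1-\gamma)\gamma^j$, $j\ge0$. A rollout follows $\pi_g$ from the current state, observes $x_0,\dots,x_n$, and returns $Y=r(x_n)$.

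**Random differences.** Draw $j$ uniformly from $\{\pm1,\dots,\pm m\}$ and put

$$Z=\frac{j}{2m},\qquad \Omega=4m^2\,\frac{(-1)^{j+1}(m!)^2}{j\,(m-j)!\,(m+j)!}.$$

Then $\mathbb E[\Omega f(Z)]$ is the central difference formula of order $2m$ for $f'(0)$. Every use of $(Z,\Omega)$ is a fresh draw.

**Probes.** Let $h$ and $\Phi$ be centered, with values in $\mathbb R$ and $\mathbb R^d$. A *probe at $(h,\Phi)$* estimates the derivatives of $g\mapsto J(\pi_g)$ at $h$ along the coordinates of $\Phi$. There are two kinds.

- A *score probe* rolls out $\pi_h$ and returns $Y\sum_{t\le n}\Phi(x_t)/(1+h(x_t))$.
- A *sign probe* draws $u\sim\mathcal N(0,I_d)$. Let $g_u$ be the function $\|\Phi\|\operatorname{sign}\langle u,\Phi\rangle$ minus its mean under $\pi(\cdot|s)$. The probe rolls out $\pi_{h+Zg_u/(8\kappa)}$ and returns $8\kappa\,\Omega Y u/\mathbb E|u_1|$.

A *gradient probe* is a probe at $(0,\psi_\theta)$. For a *difference probe* from $\theta$ to $\theta'$, set

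$$h=\pi_{\theta'}/\pi_\theta-1,\qquad \Phi=(1+h)\psi_{\theta'},\qquad z=z_0+qZ,\quad z_0\sim\mathrm{Unif}[0,1],$$

and return $\Omega/q$ times a probe at $(zh,\ \psi_\theta+z(\Phi-\psi_\theta))$.

### 3.2 Multi-level Actor-Tracker

Score probes have variance of order $\tau$, and sign probes have variance of order $d$. With few regions, the weights $\lambda_\theta$ in (1) have small $\ell_1$ norm. The gradient is then close to a small multiple of the symmetric convex hull of the observed scores, and most of the noise of a sign probe can be projected away.

Doing this afresh at each iterate leads to $\tau\epsilon^{-3}$, which is not optimal. Reusing probes across iterates is delicate, because later scores depend on earlier noise. Step 4 below handles this. It adds only a few scores per step, and chooses them to correct the whole accumulated residual.

**Algorithm 1: one run with parameters $(\hat\tau,q)$.**

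Set $d_{\rm eff}=\min\{\hat\tau,d,q^2\}$ and $b=m^{10}q\,d_{\rm eff}$. Use score probes if $d_{\rm eff}=\hat\tau$, and sign probes otherwise. Call the run *compressed* if $q^2<\min\{\hat\tau,d\}$.

Perform $q$ epochs. In each, let $\theta_0$ be the current parameter, set $\hat g_{-1}=0$, and do the following for $n=0,\dots,q-1$.

1. If $n=0$, let $y_0$ be the mean of $qb$ gradient probes at $\theta_0$. Otherwise let $y_n$ be $y_{n-1}$ plus the mean of $b$ difference probes from $\theta_{n-1}$ to $\theta_n$.
2. If the run is not compressed, set $\hat g_n=y_n$ and go to step 5.
3. Follow $\pi_{\theta_n}$ for $m\hat\tau$ steps, then record its next $\hat\tau q^3$ pairs. If $n\ge1$, do the same for $\pi_{\theta_{n-1}}$. Each recorded $x$ gives the *atoms* $\pm\psi_{\theta_n}(x)$ and, if $n\ge1$, also $\pm q(\psi_{\theta_n}-\psi_{\theta_{n-1}})(x)$. Let $\mathcal C_n$ be their convex hull, scaled by $C_0\kappa$ if $n=0$ and by $C_0\kappa/q$ otherwise.
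4. *(Tracker update.)* Apply Frank–Wolfe to $\min_{v\in\mathcal C_n}\|y_n-\hat g_{n-1}-v\|^2$, with $q^2$ iterations if $n=0$ and $q$ otherwise. Add the result to $\hat g_{n-1}$ to get $\hat g_n$.
5. *(Actor update.)* Let $v_n$ attain (2) at $\theta_n$ with $\hat g_n$ in place of $\nabla J$, breaking ties by a fixed rule. Set $\theta_{n+1}=\theta_n+v_n/(16\kappa q)$.

Return one of the $q^2$ probed iterates, chosen uniformly.

The expected number of transitions is at most $\mathrm{cost}(\hat\tau,q):=70m^{11}\hat\tau q^3d_{\rm eff}$. An outer loop in the style of Lepski (1991) removes the need to know $\tau$.

**Algorithm 2: MAT.**

1. For $q=1,2,4,\dots$, let $\hat\tau_q$ be the largest positive integer with $\mathrm{cost}(\hat\tau_q,q)\le T/m^5$. Keep the levels for which it exists.
2. Make $m$ runs at each level. Their outputs are the *candidates*.
3. Test each candidate $m$ times at each level. A test computes $\hat g_0$ at the candidate and returns (2) with $\hat g_0$ in place of $\nabla J$. The candidate *passes* level $q$ if the median is at most $2\varepsilon_q$, where $\varepsilon_q=20C_1\kappa/q$.
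4. Output a candidate that passes the longest initial sequence of levels.

A run or test is aborted, with an arbitrary answer, if it would exceed $20T/m^5$ transitions. The absolute constants $C_0$ and $C_1$ are fixed in Appendices C and D.

## 4 Non-asymptotic Convergence Analysis

We first state the assumptions and some supporting estimates. We then bound the actor's error in terms of the tracker's, bound the tracker's error, and combine the two. All proofs are in the appendix.

### 4.1 Assumptions and Propositions

**Assumption 4.1.** The policies are positive and continuously differentiable near $\Theta$. For all $x$ and all $\theta,\theta'\in\Theta$, we have $\|\psi_\theta(x)\|\le1$ and $\|\psi_\theta(x)-\psi_{\theta'}(x)\|\le\|\theta-\theta'\|$.

Other constants reduce to these by rescaling $\theta$.

**Assumption 4.2.** There is an integer $\tau$, unknown to the learner, with $\tau^\theta_{mix}\le\tau$ for all $\theta\in\Theta$.

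**Assumption 4.3.** Every $P_\theta$ has $k$ regions at time $t_0$. The regions may depend on $\theta$.

Throughout this section these assumptions hold and $\kappa_0\ge k\sqrt{t_0}$. Call a run *valid* if $\hat\tau\ge\tau$. Results 4.4–4.8 concern a valid run, so there we may take $\tau=\hat\tau$. They hold from any starting state.

**Proposition 4.4.** Fix $\pi=\pi_\theta$. The map $g\mapsto J(\pi_g)$ extends holomorphically to the complex centered $g$ with $\|g\|_\infty\le1/\kappa$, and the extension satisfies $|\mathcal J|\le2$. The mean outcome of a rollout from $s$ has a holomorphic extension $\mathcal J_s$ on the same ball, with $|\mathcal J_s-\mathcal J|\le5\cdot4^{-m}$.

**Proposition 4.5.** For all $\theta,\theta'\in\Theta$ and all $s$,

$$\mathbb E_s\sum_{t<\tau}|A_\theta(x_t)|\le C\kappa\tau,\qquad \|\lambda_\theta\|_1\le C\kappa,\qquad \|\lambda_{\theta'}-\lambda_\theta\|_1\le C\kappa^2\|\theta'-\theta\|.$$

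In particular, $J$ is $C\kappa^2$-smooth.

So the advantage can be of order $\tau$, but only rarely.

**Proposition 4.6.** Given the past, each gradient probe and each difference probe in Algorithm 1 has mean within $\kappa/q^3$ of its target, $\nabla J(\theta_0)$ or $\nabla J(\theta_n)-\nabla J(\theta_{n-1})$. Let $X$ be a gradient probe, or $q$ times a difference probe.

- With score probes, $\mathbb E\|X\|^2\le Cm^5\tau$.
- With sign probes, $X=\omega u$, where $|\omega|\le C\kappa m^4$ and $u\sim\mathcal N(0,I_d)$ is independent of the past.

### 4.2 Convergence of the Actor

Let $e_n=\nabla J(\theta_n)-\hat g_n$ be the tracking error.

**Theorem 4.7.** The output $\hat\theta$ of a valid run satisfies $\mathbb E\,\mathcal G(\hat\theta)\le C\kappa/q+2\max\mathbb E\|e_n\|$, where the maximum is over all steps.

### 4.3 Convergence of the Tracker

**Theorem 4.8.** At every step of a valid run, $\mathbb E\|e_n\|\le C\kappa/q$.

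**Remark.** In a compressed run the noise in $y_n$ can have arbitrarily large norm. The proof shows that an entire epoch depends on this noise only through $2q^2$ atom indices. Up to a factor of two, that is the number used for a single gradient.

### 4.4 Convergence Rate and Sample Complexity

**Theorem 4.9.** MAT uses at most $T$ transitions. With probability at least $1-1/T$, its output is $\epsilon$-stationary for every $\epsilon\in(0,1]$ such that

$$T\ \ge\ C\log^{C}(2T)\cdot\tau\Big(\frac{\kappa_0^2}{\epsilon}\Big)^{3/2}\min\Big\{\tau,\ d,\ \frac{\kappa_0^2}{\epsilon}\Big\}.$$

**Remark.** With $\kappa_0=\log(2T)$, the algorithm needs no information about the environment. For each fixed $(k,t_0)$ it attains the same rate up to logarithms, once $\log(2T)\ge k\sqrt{t_0}$.

## 5 Lower Bounds

**Theorem 5.1.** Let $\tau\ge44$, $\epsilon\in(0,1)$ and $L=\log(\tau/\epsilon)$, and suppose $\epsilon L^8\le c$. There are a compact convex $\Theta$, a policy class and a finite family of MDPs that satisfy Assumptions 4.1–4.3 with $k=5$ and $t_0=1$, and have the following property. Every algorithm that uses

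$$T\le c\,L^{-16}\,\tau\,\epsilon^{-3/2}\min\{\tau,\epsilon^{-1}\}$$

transitions outputs an $\epsilon$-stationary point with probability less than $2/3$ on some member of the family.

In these instances, each delayed reward is caused by one unidentified action among about $\tau$. A stationary point encodes about $\epsilon^{-1/2}$ hidden vectors, each of dimension about $\epsilon^{-1}$.

**Corollary 5.2.** Fix $k\ge5$ and $t_0\ge1$. In the range of Theorem 5.1, the minimax sample complexity under Assumptions 4.1–4.3 is $\tilde\Theta(\tau\epsilon^{-3/2}\min\{\tau,\epsilon^{-1}\})$. The smallest $a$ for which $\mathcal G(\hat\theta)^2=\tilde O(\tau^a/\sqrt T)$ can be guaranteed is $3/4$.

*Proof.* The first claim combines Theorems 4.9 and 5.1. The inequality $\min\{\tau,1/\epsilon\}\le\sqrt{\tau/\epsilon}$ shows that $a=3/4$ is attained. Taking $\epsilon=1/\tau$ in Theorem 5.1 excludes every smaller $a$. ∎

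The region structure is what makes linear dependence possible.

**Proposition 5.3.** Under Assumptions 4.1 and 4.2 alone, success with probability $2/3$ requires $T\ge c\tau^2$ for all large $\tau$, even when $d=1$ and $\epsilon=10^{-6}$.

## 6 Conclusions and Limitations

When slow mixing comes from a few regions, credit assignment costs a factor $\min\{\tau,1/\epsilon\}$ on top of the time needed to observe long-run rewards. This factor can be attained without a critic or a mixing time oracle, and it cannot be improved.

The guarantee concerns stationarity, not global optimality. We do not claim that the dependence on $k$, $t_0$ or $d$ is sharp. The lower bound uses a constrained, high-dimensional parameter set and a very large state space, and it does not apply to learners that are given accurate critic features. The logarithmic factors are large, and we have not tested MAT experimentally.

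# Appendix

## A Preliminaries

### A.1 Preliminary Results

The norm of a matrix is its largest absolute row sum. Absolute values and inequalities of matrices are entrywise. Every row of $\Pi$ is the stationary distribution of $P$. We use three published facts.

**(F1) Mixing** (Levin and Peres, 2017, §4.5). We have $\|P^n-\Pi\|\le2\cdot2^{-\lfloor n/\tau\rfloor}$. Hence $\sum_n\|P^n-\Pi\|\le4\tau$, $\|V\|_\infty\le4\tau$ and $\|A\|_\infty\le9\tau$.

**(F2) Matrix-forest theorem** (Chaiken, 1982). Let $L$ be a complex square matrix with zero row sums. Give each rooted spanning forest the weight $\prod(-L(i,\mathrm{parent}(i)))$, with the product over non-roots. Then $\det(I+L)$ is the total weight, and $\mathrm{adj}(I+L)_{ij}$ is the weight of the forests in which $i$ has root $j$.

**(F3) Frank–Wolfe** (Jaggi, 2013, Theorem 1). Consider minimizing $\|y-v\|^2$ over the convex hull of points of norm at most $R$, with step sizes $2/(j+2)$, $j=0,1,\dots$. After $n\ge1$ iterations the suboptimality is at most $16R^2/n$. The iterate is a convex combination of the $n$ selected points, with fixed coefficients.

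**Lemma A.1.** If every row of $P^t$ is within $1/8$ in total variation of a mixture $\sum_{i\le k}u_i(s)\nu_i$, then $P$ has $k^2$ regions at time $2t$.

*Proof.* Let $K(s,\cdot)$ be the mixture. Put $f_s(y)=\min\{1,P^t(s,y)/K(s,y)\}$, with value $1$ where $K$ vanishes. Then $\sum_yK(s,y)(1-f_s(y))\le1/8$.

Let $w_{ij}=\sum_z\nu_i(z)u_j(z)$, and drop pairs with $w_{ij}=0$. Let $\alpha_{ij}(s)$ and $\beta_{ij}(y)$ be the averages of $1-f_s(z)$ and $1-f_z(y)$ over $z$, with weights $\nu_i(z)u_j(z)/w_{ij}$. The average of $f_s(z)f_z(y)$ is at least $(1-\alpha-\beta)_+\ge(1-2\alpha)_+(1-2\beta)_+$. Therefore

$$P^{2t}(s,y)\ge\sum_{i,j}\big[u_i(s)w_{ij}(1-2\alpha_{ij}(s))_+\big]\big[\nu_j(y)(1-2\beta_{ij}(y))_+\big].$$

Since $(1-2\alpha)_+(1-2\beta)_+\ge1-2\alpha-2\beta$, the right side has mass at least $1-\frac28-\frac28=\frac12$. Normalizing gives the claim. ∎

**Lemma A.2.** We have $|\Omega|\le4m^2$. If $f$ is holomorphic on the unit disc and $|f|\le1$, then $|\mathbb E[\Omega f(Z)]-f'(0)|\le4m^24^{-m}$.

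*Proof.* The first claim follows from $(m!)^2\le(m-j)!(m+j)!$. The difference formula is exact for polynomials of degree at most $2m$. The Taylor coefficients of $f$ are bounded by $1$, so the remainder on $|z|\le1/2$ is at most $4^{-m}$. ∎

### A.2 Proof of Proposition 4.4

Let $P_g$ and $r_g$ be the kernel and mean reward of $\pi_g$, extended affinely to complex $g$. Put $P=P_0$ and $G_g=(1-\gamma)(I-\gamma P_g)^{-1}$. We first show that

$$G_g\text{ exists and }\|G_g-G_0\|\le1/8\qquad\text{whenever }\|g\|_\infty\le1/\kappa. \tag{3}$$

Fix a small absolute constant $c_0$ and put $\xi=c_0/H$. Choose $n_0=O(\log H)$ with $5\cdot0.8^{n_0}\le\xi$. Put $\delta=c_0/(kn_0)$ and $v=t_0/\kappa^2$. By the choice of $\kappa$, we have $v\le\delta^2/(C'\log H)$, with $C'$ as large as we wish.

**Step 1: one block.** Under $\pi$, the product $W_j=\prod_{i<j}(1+g(x_i))$ is a martingale, and $P_g^j(s,s')=\mathbb E_s[W_j;\ s_j=s']$. For $j\le t_0$ we have $\mathbb E|W_j-1|^2\le e^v-1\le2v$, so $\|P_g^j-P^j\|\le\delta$.

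Also $|\sum_{i<t_0}\log(1+g(x_i))-\sum_{i<t_0}g(x_i)|\le v\le\delta/4$. Azuma's inequality for the real and imaginary parts then gives $\mathbb P(|W_{t_0}-1|>\delta)\le4e^{-\delta^2/(64v)}$. By Cauchy–Schwarz, this event contributes at most $\xi$ to $\mathbb E|W_{t_0}-1|$. Hence $Q=P^{t_0}$ and $Q'=P_g^{t_0}$ satisfy

$$|Q'-Q|\le\delta Q+E,\qquad E\ge0,\quad\|E\|\le\xi .$$

**Step 2: reduction to $k$ states.** Write Definition 2.1 as $Q\ge\frac12UN$, where $U$ and $N$ are stochastic. Put $\eta=1-\gamma^{t_0}$ and $\bar\eta=4\eta/(1+3\eta)\ge1/H$. Define

$$R=Q-\tfrac14UN,\quad F=\tfrac{1+3\eta}4\sum_{n\ge0}(1-\eta)^nR^n,\quad M=NFU,\quad \Gamma=\bar\eta\,(I-(1-\bar\eta)M)^{-1}.$$

Primes denote the same objects built from $Q'$. The matrices $F$, $M$ and $\Gamma$ are stochastic, and $F'$ and $M'$ have unit row sums. The Woodbury identity gives

$$G_0=\big[\bar\eta F+(1-\bar\eta)FU\Gamma NF\big]\cdot\frac{1-\gamma}{\eta}\sum_{j<t_0}\gamma^jP^j, \tag{4}$$

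where the bracket equals $\eta(I-(1-\eta)Q)^{-1}$. The primed formula gives $G_g$, provided $F'$ and $\Gamma'$ exist.

Since $R\ge Q/2$, we have $|R'^n-R^n|\le((1+2\delta)R+E)^n-R^n$. Moreover $\|(1+2\delta)R+E\|\le0.8$, because $R$ has row sums $3/4$. Thus $|R'^n-R^n|$ is at most $((1+2\delta)^n-1)R^n$ plus a nonnegative matrix of norm at most $n\xi\,0.8^{n-1}$. Use this for $n\le n_0$, and the norm bound $0.8^n$ for $n>n_0$. It follows that $F'$ exists and

$$|F'-F|\le\delta_1F+E_1,\qquad \delta_1=4c_0/k,\quad E_1\ge0,\quad\|E_1\|\le26\xi .$$

**Step 3: the reduced chain.** We have $|M'-M|\le\delta_1M+NE_1U$. Truncate the off-diagonal entries of $M'-M$ in modulus and adjust the diagonal. This gives a matrix $M''$ with unit row sums, with $|M''-M|\le\delta_1M$ off the diagonal, and with $\|M'-M''\|\le52\xi$.

Apply (F2) to $\Gamma^{-1}=I+\frac{1-\bar\eta}{\bar\eta}(I-M)$. Replacing $M$ by $M''$ multiplies each nonnegative forest weight by a complex number within $\beta=(1+\delta_1)^k-1=O(c_0)$ of $1$. So $\Gamma''$ exists and $\|\Gamma''-\Gamma\|\le2\beta/(1-\beta)$.

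Replacing $M''$ by $M'$ changes the matrix being inverted by at most $52\xi H=52c_0$. A Neumann series shows that $\Gamma'$ exists and $\|\Gamma'-\Gamma\|=O(c_0)$. Every factor in (4) thus changes by $O(c_0)$, which proves (3).

**Step 4: the long run.** By (F1), $\|G_0-\Pi\|\le4\tau/H=1/8$. So $\Delta=G_g-\Pi$ has norm at most $1/4$, and $\Delta\Pi=0$. Consequently

$$G_g^m=\Pi\sum_{j<m}\Delta^j+\Delta^m,\qquad \|G_g^m-\Pi(I-\Delta)^{-1}\|\le3\cdot4^{-m}.$$

Let $\mathcal J(g)$ be the common entry of $\Pi(I-\Delta)^{-1}r_g$, and let $\mathcal J_s(g)=(G_g^mr_g)(s)$. Both are rational functions without poles on the ball. The stated bounds follow from $\|r_g\|_\infty\le3/2$.

For real $g$, $\mathcal J_s(g)$ is the mean outcome of a rollout. Any stationary distribution of $P_g$ is fixed by $G_g$, so it equals the common row of $\Pi(I-\Delta)^{-1}$. Hence $\mathcal J(g)=J(\pi_g)$. ∎

Cauchy's estimate and the Schwarz lemma now give, for $\|h\|_\infty\le1/(2\kappa)$,

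$$|D\mathcal J(h)[g]|\le4\kappa\|g\|_\infty,\qquad |D\mathcal J(h)[g]-D\mathcal J(0)[g]|\le16\kappa^2\|h\|_\infty\|g\|_\infty. \tag{5}$$

### A.3 Proof of Proposition 4.5

Put $a_g(s)=\sum_a\pi(a|s)g(s,a)A(s,a)$. Since $A$ is centered, $a_g=r_g-J+P_gV-V$. Therefore

$$G_ga_g=G_g(r_g-J+P_gV/H)-V/H .$$

By (3) and (F1), this is bounded by $C$ on the complex ball. Cauchy's estimate for $z\mapsto G_{zg}a_{zg}=zG_{zg}a_g$ gives $\|G_0a_g\|_\infty\le C$ whenever $\|g\|_\infty\le1/\kappa$.

Take $g$ to be $\operatorname{sign}(A)/(2\kappa)$ minus its mean under $\pi(\cdot|s)$. Then $a_g=\sum_a\pi|A|/(2\kappa)$. The first bound follows because $G_0\ge\frac c\tau\sum_{t<\tau}P^t$. Averaging over the stationary distribution gives the second.

For the third, convexity of $\Theta$ lets us assume $\alpha=\|\theta'-\theta\|\le1/(16\kappa)$. Then $h=\pi_{\theta'}/\pi_\theta-1$ satisfies $\|h\|_\infty\le2\alpha$. Given $|f|\le1$, let $g$ and $g'$ be $f$ centered under $\pi_\theta$ and under $\pi_{\theta'}$. The policy gradient theorem gives

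$$\sum\lambda_\theta f=D\mathcal J(0)[g],\qquad\sum\lambda_{\theta'}f=D\mathcal J(h)[(1+h)g'].$$

Since $\|(1+h)g'-g\|_\infty\le3\|h\|_\infty$, (5) bounds the difference by $C\kappa^2\alpha$. Smoothness follows from (1). ∎

### A.4 Proof of Proposition 4.6

Consider a probe at $(h,\Phi)$ with $\|h\|_\infty\le1/(4\kappa)$ and $\|\Phi(x)\|\le2$ for all $x$. We claim that its mean is within $C\kappa m^24^{-m}$ of $D\mathcal J(h)[\Phi]$, taken coordinatewise.

*Score probes.* By the likelihood ratio identity, the mean from state $s$ is $D\mathcal J_s(h)[\Phi]$. Differentiation under the expectation is justified by the geometric tails of $n$. Cauchy's estimate for $\mathcal J_s-\mathcal J$, along $\langle\Phi,v\rangle$ for unit $v$, gives the claim. The summands $\Phi/(1+h)$ are martingale differences of norm at most $4$, so the second moment is at most $16mH$.

*Sign probes.* We have $\|g_u\|_\infty\le4$. Apply Lemma A.2 to $z\mapsto\mathcal J(h+zg_u/(8\kappa))$ and use Proposition 4.4. This gives

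$$\mathbb E[8\kappa\Omega Y\mid u]=D\mathcal J(h)[g_u]+\mathrm{err}(u),\qquad|\mathrm{err}(u)|\le C\kappa m^24^{-m}.$$

Rotation invariance gives $\mathbb E[u\,g_u(x)]=\Phi(x)\,\mathbb E|u_1|$. The subtracted mean contributes nothing here because $\Phi$ is centered. Finally $\|\mathbb E[u\,\mathrm{err}(u)]\|\le\sup|\mathrm{err}|$, so the claim follows by linearity.

*Difference probes.* With $\alpha=1/(16\kappa q)$, we have $\|h\|_\infty\le2\alpha$ and $\|\Phi-\psi_\theta\|\le3\alpha$. So for $|z|\le2q$, the pair $(zh,\psi_\theta+z(\Phi-\psi_\theta))$ obeys the size bounds above. Put

$$\varphi(z)=D\mathcal J(zh)[\psi_\theta+z(\Phi-\psi_\theta)].$$

Then $\varphi(0)=\nabla J(\theta)$ and $\varphi(1)=\nabla J(\theta')$. By (5), the component of $\varphi$ along any real unit vector is holomorphic and bounded by $8\kappa$ on this disc. Lemma A.2 shows that $\mathbb E[\Omega\varphi(z_0+qZ)]/q$ is within $C\kappa m^24^{-m}$ of $\mathbb E\varphi'(z_0)=\varphi(1)-\varphi(0)$.

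Every bias is thus at most $C\kappa m^44^{-m}\le\kappa/q^3$. The size bounds follow from $|\Omega|\le4m^2$. ∎

## B Convergence Analysis of the Actor

*Proof of Theorem 4.7.* The choice of $v_n$ gives $\langle\nabla J(\theta_n),v_n\rangle\ge\mathcal G(\theta_n)-2\|e_n\|$. With $\alpha=1/(16\kappa q)$, smoothness yields

$$J(\theta_{n+1})\ge J(\theta_n)+\alpha\big(\mathcal G(\theta_n)-2\|e_n\|\big)-C\kappa^2\alpha^2 .$$

Sum over all $q^2$ steps, use $0\le J\le1$, and divide by $q^2\alpha$. ∎

## C Tracking Error Analysis

### C.1 Gradient Increments Lie Near the Hull

**Lemma C.1.** Let $x_1,\dots,x_n$ be a stationary trajectory of $\pi_\theta$. Suppose $|f|\le|A_\theta|$ and $\|\phi\|\le1$ pointwise, and put $w=\mathbb E_{\mu_\theta}|f|$. Then

$$\mathbb E\,\mathrm{dist}\big(\mathbb E_{\mu_\theta}[f\phi],\ w\cdot\mathrm{conv}\{\pm\phi(x_t)\}\big)\le C\sqrt{\kappa\tau w/n}.$$

*Proof.* Let $F_t=f(x_t)\phi(x_t)$, with mean $\bar F$. By Proposition 4.5, the expected sum of at most $\tau$ consecutive terms has norm at most $C\kappa\tau$ from any state. Splitting time into blocks of length $\tau$ and using (F1), we get

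$$\Big\|\mathbb E\Big[\sum_{t<i\le n}(F_i-\bar F)\,\Big|\,x_t\Big]\Big\|\le C\kappa\tau .$$

Also $\mathbb E\|F_t\|^2\le9\tau w$. Expanding the square gives $\mathbb E\|\frac1n\sum F_t-\bar F\|^2\le C\kappa\tau w/n$. The same argument bounds the variance of $\hat w=\frac1n\sum|f(x_t)|$. Finally, $\frac1n\sum F_t$ lies in $\hat w$ times the hull, and hence within $|\hat w-w|$ of $w$ times the hull. ∎

Within an epoch, put $\delta_0=\nabla J(\theta_0)$ and $\delta_n=\nabla J(\theta_n)-\nabla J(\theta_{n-1})$. Let $\varrho_n$ be $\delta_n$ minus its projection onto $\mathcal C_n$.

**Lemma C.2.** Suppose that the recorded trajectories are stationary given the past and that $C_0$ is large enough. Then $\sum_{n<q}\mathbb E\|\varrho_n\|\le C\kappa/q$.

*Proof.* All atoms have norm at most $1$. For $n=0$, Lemma C.1 with $f=A_{\theta_0}$ gives $\mathbb E\|\varrho_0\|\le C\kappa q^{-3/2}$.

For $n\ge1$, let plain and primed symbols refer to $\theta_{n-1}$ and $\theta_n$. Write $\lambda'-\lambda=\chi\cdot(|\lambda|+|\lambda'|)$ with $|\chi|\le1$. By (1),

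$$\delta_n=\mathbb E_\mu\big[\chi|A|\,\psi'\big]+\mathbb E_{\mu'}\big[\chi|A'|\,\psi'\big]+\mathbb E_\mu\big[(A/q)\cdot q(\psi'-\psi)\big].$$

The three weights $w$ sum to $\|\lambda'-\lambda\|_1+\|\lambda\|_1/q$. By Proposition 4.5 this is at most $C_0\kappa/q$. Applying Lemma C.1 to each term, with length $\tau q^3$, gives $\mathbb E\|\varrho_n\|\le C\kappa/q^2$. ∎

### C.2 Proof of Theorem 4.8

Condition on the history before the epoch. Put $\zeta_n=y_n-\nabla J(\theta_n)$, and $\zeta_{-1}=e_{-1}=0$.

**The noise.** By Proposition 4.6, $\zeta_n$ is a martingale plus a bias of norm at most $\kappa/q^2$. The martingale has at most $2qb$ increments, each a centered copy of some $X/(qb)$.

With score probes, its second moment is at most $Cm^5\tau/(qb)\le C/q^2$. With sign probes, its component along any fixed unit vector is sub-Gaussian with variance proxy

$$\sigma^2=\frac{C\kappa^2m^8}{qb}=\frac{C\kappa^2}{m^2q^2d_{\rm eff}} .$$

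If $d_{\rm eff}=d$, summing over coordinates gives $\mathbb E\|\zeta_n\|^2\le C\kappa^2/q^2$. This proves the theorem for runs that are not compressed.

From now on the run is compressed, so $\sigma\le C\kappa/(mq^2)$.

**Stationary recordings.** Modify the process by redrawing the state from the stationary distribution at the start of each recording. By (F1), this changes the law of the epoch by at most $2q2^{-m}\le1/q$ in total variation. Since $\|e_n\|\le C\kappa$ always, it suffices to treat the modified process.

Each recording is now a function of its policy parameter and of an independent random seed. Conditioning on all the seeds does not affect Proposition 4.6, because probes use fresh randomness and the proposition holds from every starting state.

**Few possible directions.** Given the seeds, all of $\theta_n$, $\mathcal C_n$, $\hat g_n$, $e_n$ and $\varrho_n$ are determined by the indices of the atoms that Frank–Wolfe selects. There are at most $2q^2$ selections, each among at most $8\tau q^3$ indices. So all the vectors $e_n$ and $\varrho_n$ lie in a set $\mathcal V$ that depends only on the seeds and has $\log|\mathcal V|\le Cq^2m$. The sub-Gaussian maximal inequality gives

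$$\Xi:=\max_{n<q}\ \max_{0\ne v\in\mathcal V}\frac{|\langle\zeta_n,v\rangle|}{\|v\|},\qquad \mathbb E\,\Xi\le C\sigma q\sqrt m+\kappa/q^2\le C\kappa/q .$$

Let $\bar e_n=e_n/\|e_n\|$, with $\bar e_n=0$ if $e_n=0$. Since $\bar e_{n-1}$ is known before the probes of step $n$, we have $\mathbb E|\langle\bar e_{n-1},\zeta_n-\zeta_{n-1}\rangle|\le C\kappa/q^2$. Together with Lemma C.2, this gives

$$S:=\sum_{n<q}\big(\|\varrho_n\|+|\langle\bar e_{n-1},\zeta_n-\zeta_{n-1}\rangle|\big),\qquad\mathbb E S\le C\kappa/q .$$

**A potential that omits the norm of the noise.** Compare the tracker update with the feasible choice $\delta_n-\varrho_n$. By (F3),

$$\|e_n+\zeta_n\|^2\le\|e_{n-1}+\varrho_n+\zeta_n\|^2+\iota_n,\qquad \iota_n\ge0,\quad\sum_{n<q}\iota_n\le C\kappa^2/q^2 .$$

Subtract $\|\zeta_n\|^2$ from both sides and put $\Psi_n=\|e_n\|^2+2\langle e_n,\zeta_n\rangle$. Then

$$\Psi_n\le\Psi_{n-1}+2\langle e_{n-1},\ \zeta_n-\zeta_{n-1}+\varrho_n\rangle+\|\varrho_n\|^2+2\langle\varrho_n,\zeta_n\rangle+\iota_n .$$

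Let $e_*=\max_n\|e_n\|$. Summing up to the maximizing index gives

$$e_*^2\le2\Xi e_*+2Se_*+S^2+2\Xi S+C\kappa^2/q^2 .$$

Hence $e_*\le C(\Xi+S+\kappa/q)$. Taking expectations completes the proof. ∎

## D Proof of Theorem 4.9

There are at most $m$ levels, $m^2$ runs and $m^4$ tests. Together they use at most $40T/m\le T$ transitions.

Choose $C_1$ so that both $\mathbb E\,\mathcal G(\hat\theta)$ and $\mathbb E\|e_n\|$ are at most $C_1\kappa/q$ in a valid run. The valid levels form an initial sequence. Let $q^*$ be the last of them; if there is none, the claim is vacuous.

The expression (2) is 1-Lipschitz in the gradient. Apply Markov's inequality to the error and to the cost. Given the past, each of the following has probability at least $0.9$:

- a test at a valid level $q$ is within $\varepsilon_q$ of the candidate's true $\mathcal G$;
- a run at level $q^*$ returns a point with $\mathcal G\le\varepsilon_{q^*}$.

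By Azuma's inequality and a union bound, with probability at least $1-1/T$ all medians at valid levels are $\varepsilon_q$-accurate and some candidate has $\mathcal G\le\varepsilon_{q^*}$. That candidate passes every valid level, so the output does too. Therefore $\mathcal G(\hat\theta)\le3\varepsilon_{q^*}=60C_1\kappa/q^*$.

Let $q$ be the least power of two that is at least $60C_1\kappa/\sqrt\epsilon$. The hypothesis on $T$ gives $\mathrm{cost}(\tau,q)\le T/m^5$. Hence $q^*\ge q$ and $\mathcal G(\hat\theta)^2\le\epsilon$. ∎

## E Proof of Theorem 5.1

Notation in this section is local. For a large absolute constant $C_2$, set

$$T_0=\lceil(\tau/\epsilon)^3\rceil,\quad \alpha=\frac1{100T_0},\quad M=\frac4{\alpha^2},\quad \ell=\lceil4L\rceil,\quad \eta=\frac1{\lfloor\tau/11\rfloor},$$

$$D=\Big\lfloor\frac1{C_2\epsilon L^6}\Big\rfloor,\qquad\delta=D^{-1/2},\qquad N=\Big\lfloor\frac1{16\delta\ell}\Big\rfloor .$$

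Then $T\le T_0$, $\log M\le CL$ and $\ell\ge4\log N$. Taking $c$ small in the hypothesis makes $D/L^2$ and $N$ as large as we need.

By Hoeffding's inequality and greedy selection, there is a code $\mathcal W\subset\{\pm\delta\}^D$ with $|\mathcal W|\ge e^{D/32}$ and pairwise inner products at most $1/4$. A point $y$ of the unit ball has $\langle w,y\rangle>0.8$ for at most one codeword, since $\|w+w'\|\le\sqrt{2.5}<1.6$.

### E.1 The Policy Class

The parameter is $y=(y_1,\dots,y_N)$, with each $y_i$ in the unit ball of $\mathbb R^D$. Define

$$\chi(x)=25(x-0.8)_+^2,\qquad B(x)=\frac{M^{\chi(x)}-1}{M-1},\qquad\beta_i=\sum_{w\in\mathcal W}B(\langle w,y_i\rangle)\in[0,1],$$

$$\rho_j=\beta_j^2+\sum_{i<j}(1-\beta_i)^2,\qquad p_j=\frac{(1+\rho_j)^{-\ell}}{\sum_i(1+\rho_i)^{-\ell}} .$$

Thus $\beta_i$ measures how close block $i$ is to a codeword, and $p$ favors the first block that is not close to one.

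Each state contains a *context* $(z,i,\xi)$, where $z\in[D]$, $i\in[N]$, and $\xi$ is a function from $\mathcal W$ to $[M]$. An action is a triple $(j,\sigma,o)$ in $[N]\times\{\pm1\}\times([M]\cup\{\bot\})$. The policy draws $j\sim p$, and then $\sigma$ with mean $y_{j,z}/2$. Independently, it draws each $o\in[M]$ with probability

$$\frac1{4M}\Big(1+(M-1)\sum_{w:\,\xi(w)=o}B(\langle w,y_i\rangle)\Big).$$

It draws $\bot$ with the remaining probability, which is at least $1/2$.

We check regularity. The map $y\mapsto\beta$ acts blockwise, and its derivative is $O(L)$ with Lipschitz constant $O(L^2)$. As a function of $\beta$, $\log(1+\rho_j)$ has gradient norm at most $1$ and Hessian norm at most $2$. The log-probability of $o\in[M]$ is a constant plus $\log M\sum_{\xi(w)=o}\chi(\langle w,y_i\rangle)$.

Hence the score is bounded by some $\Lambda$ with $1\le\Lambda\le CL^2$, and it is $\Lambda^2$-Lipschitz. The parameter $\theta=\Lambda y$ satisfies Assumption 4.1.

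### E.2 The MDPs

A state is a pair (tag, context). The tags are partitioned into five regions $O,W_0,W_1,R_0,R_1$, each of size $100(T_0+1)^2$. An instance is specified by this partition and by hidden codewords $\mathbf w=(w_1,\dots,w_N)$. The reward is $1$ in $R_1$ and $0$ elsewhere.

The process starts in $O$. At each step the region changes with probability $\eta$, along the cycle $O\to W_Y\to R_Y\to O$. Tags are drawn uniformly from the current region, and contexts are independent and uniform. On leaving $O$, the *outcome* $Y\in\{0,1\}$ is drawn from the current context and action, with mean

$$\tfrac12+\tfrac18\,\mathrm{chk}+\tfrac18\,\omega_{j,z}\,\sigma,\qquad \omega=\mathbf w/\delta\in\{\pm1\}^{ND}.$$

Here $\mathrm{chk}$ is $1$ if $o=\xi(w_i)$, $0$ if $o=\bot$, and $-1$ otherwise.

Every row of $P_\theta$ is a mixture of five fixed distributions, so Assumption 4.3 holds. In $1/\eta$ steps, the number of region changes takes each of the values $0,1,2$ with probability at least $1/8$. So every row of $P_\theta^{1/\eta}$ dominates $1/8$ times the uniform law on the states of $O$. Since $(7/8)^{11}<1/4$, we get $\tau^\theta_{mix}\le11/\eta\le\tau$.

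One third of the time is spent in $R_0\cup R_1$. Averaging over contexts gives

$$24J=\mathrm{const}+\frac{M-1}{4MN}\sum_i\Big[B(\langle w_i,y_i\rangle)-\Big(1-\frac2M\Big)\sum_{w\ne w_i}B(\langle w,y_i\rangle)\Big]+\frac\delta2\sum_jp_j\langle w_j,y_j\rangle. \tag{6}$$

### E.3 Stationary Points Reveal the Codewords

**Lemma E.1.** If $\theta$ is $\epsilon$-stationary, then $\langle w_i,y_i\rangle>0.8$ for all $i$.

*Proof.* Let $\Delta_i$ and $\dot\beta_i$ be the derivatives of $24J$ and $\beta_i$ when $y_i$ moves with velocity $w_i-y_i$. Under this motion, $\langle w_i,y_i\rangle$ does not decrease, and any other inner product $\langle w,y_i\rangle$ above $0.8$ decreases at rate at least $0.55$.

The first sum in (6) therefore contributes at least $|\dot\beta_i|/(8N)$. Since $|\partial\log p_j/\partial\beta_i|\le2\ell$, the change in $p$ costs at most $\delta\ell|\dot\beta_i|\le|\dot\beta_i|/(16N)$. Hence

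$$\Delta_i\ \ge\ \delta|\dot\beta_i|+\tfrac\delta2\,p_i\,(1-\langle w_i,y_i\rangle)\ \ge0. \tag{7}$$

If $\Delta\neq0$, the displacement of $\theta$ with blocks $\Delta_i(w_i-y_i)/(2\|\Delta\|)$ is feasible in (2). So $\mathcal G(\theta)\ge\|\Delta\|/(48\Lambda)$. For large $C_2$, stationarity gives

$$\|\Delta\|<\delta/(64\log M). \tag{8}$$

Suppose $\beta_i\ge1/4$, and write $\beta_i=B(x)$ with $x=\langle w,y_i\rangle$. Convexity of $B$ gives $B'(x)\ge5/4$. If $w\ne w_i$, then $|\dot\beta_i|>1/2$, which contradicts (7) and (8). So $w=w_i$.

Next, $M^{\chi(x)-1}\ge B(x)$ and $\chi(x)\ge B(x)$. Therefore $B'(x)/B'(1)=\sqrt{\chi(x)}\,M^{\chi(x)-1}\ge1/8$. By convexity, $\dot\beta_i=B'(x)(1-x)\ge(1-\beta_i)/8$. From (7) and (8),

$$\sum_{i:\,\beta_i\ge1/4}(1-\beta_i)^2\le1/16 .$$

It remains to exclude a first index $i$ with $\beta_i<1/4$. For such an index, $\rho_i\le1/8$ and $\rho_j\ge9/16$ for all $j\ne i$. Since $(25/18)^\ell\ge N$, we get $p_i\ge1/2$. Also

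$$1-\langle w_i,y_i\rangle\ge\frac{3}{4B'(1)}\ge\frac1{16\log M}.$$

Then (7) contradicts (8). ∎

### E.4 The Information Bound

Draw the partition and $\mathbf w\in\mathcal W^N$ uniformly. We bound the probability that the learner identifies $\mathbf w$.

**Tags.** Drawing tags without replacement changes the law by at most $0.01$ in total variation. The observed tags are then a uniform sequence of distinct labels, independent of the regions. We condition on them and on the learner's internal randomness, so the learner is deterministic.

**Timing.** Reveal in advance when each visit to $R_0\cup R_1$ starts and ends, and reveal $Y$ at the start of the visit. These times are independent of $\mathbf w$ and do not depend on the actions. With the outcomes, they determine all rewards.

Suppose a cycle spends $n+1$ steps in $O\cup W_0\cup W_1$. The two holding times are independent geometric variables. So $\mathbb P(n=j)=j\eta^2(1-\eta)^{j-1}$ and $\mathbb E[1/n]=\eta$. Given $n$, the step that left $O$ is uniform among the first $n$, independently of the contexts and actions in the cycle. Given the transcript so far, $Y$ therefore has mean

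$$\tfrac12+\tfrac1{8n}\sum_{t\le n}\mathrm{chk}_t+\tfrac18\langle\omega,v\rangle,\qquad v=\frac1n\sum_{t\le n}\sigma_t\,\mathbf e_{j_t,z_t}, \tag{9}$$

where $\mathbf e_{j,z}$ are the coordinate vectors of $\mathbb R^{ND}$.

Let $n_z$ count the occurrences of $z$ among $z_1,\dots,z_n$. Whatever the actions, $\|v\|^2\le\sum_z(n_z/n)^2$, which has mean at most $1/D+1/n$. On average at most $1+\eta T$ cycles start. Wald's identity gives

$$\mathbb E\sum_{\text{cycles}}\|v\|^2\le(1/D+\eta)(1+\eta T). \tag{10}$$

**Checks.** The history before step $t$ determines the learner's answer as a function $o_t(z,i,\xi)$ of the next context. Define the list

$$\mathcal L_{t,i}=\{w\in\mathcal W:\ \mathbb P_{z,\xi}(o_t(z,i,\xi)=\xi(w))\ge\alpha\}.$$

For distinct codewords, these events intersect with probability at most $1/M$. A union of $2/\alpha$ of them would have probability at least $2-2/(\alpha^2M)>1$. So $|\mathcal L_{t,i}|<2/\alpha$.

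Modify the game so that a correct answer scores $\mathrm{chk}_t=-1$ when $w_i\notin\mathcal L_{t,i}$. This changes the law by at most $\alpha T\le0.01$. Let $\mathbb P_{\mathbf w}$ be the law of the transcript in the modified game.

The *hint* for block $i$ is the first time at which $w_i\in\mathcal L_{t,i}$, together with its position in that list. It is blank if there is no such time. There are at most $(1+2T/\alpha)^N\le e^{ND/256}$ hint vectors. Each $\mathrm{chk}_t$ can be computed from the hints and the transcript up to step $t$: before the hinted time no answer scores $+1$, and from then on $w_i$ is known.

**A reference law.** We bound the mutual information by a divergence to a mixture, as in Yang and Barron (1999). For $\omega'\in\mathbb R^{ND}$, let $\mathbb P_{\omega',\mathbf w}$ be the law obtained by replacing $\omega$ with $\omega'$ in (9) and clipping the mean to $[1/4,3/4]$. Its checks still use $\mathbf w$.

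Define $\bar{\mathbb P}$ by drawing $\omega'\sim\mathcal N(0,128I)$ and a uniform hint vector, and using the same rule with checks computed from the hints. A hint that points outside its list is treated as blank. This law does not depend on $\mathbf w$. For each transcript, keeping only its true hint vector shows that

$$\bar{\mathbb P}\ \ge\ e^{-ND/256}\ \mathbb E_{\omega'\sim\mathcal N(0,128I)}\,\mathbb P_{\omega',\mathbf w}.$$

The divergence between $\mathcal N(\omega,128I)$ and $\mathcal N(0,128I)$ is $ND/256$. The data processing inequality gives

$$\mathrm{KL}(\mathbb P_{\mathbf w}\|\bar{\mathbb P})\le\frac{ND}{128}+\mathbb E_{\omega'\sim\mathcal N(\omega,128I)}\mathrm{KL}(\mathbb P_{\mathbf w}\|\mathbb P_{\omega',\mathbf w}).$$

Bernoulli laws with means $a,a'\in[1/4,3/4]$ have divergence at most $\frac{16}3(a-a')^2$. The true mean lies in this interval, so clipping only reduces the difference. Under $\mathbb P_{\mathbf w}$, the vectors $v$ do not depend on $\omega'$. Each cycle thus contributes at most $\frac{16}3\cdot\frac{128}{64}\|v\|^2\le11\|v\|^2$. By the chain rule and (10),

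$$I(\mathbf w;\text{transcript})\le ND/128+11(1/D+\eta)(1+\eta T).$$

**Conclusion.** Suppose $T\le c\,\eta^{-1}ND\min\{D,\eta^{-1}\}$. Then $I+\log2\le ND/64$, while $\log|\mathcal W|^N\ge ND/32$. By Fano's inequality, $\mathbf w$ is identified with probability at most $1/2$ in the modified game, and at most $0.52$ in the original one.

By Lemma E.1, every $\epsilon$-stationary point identifies $\mathbf w$. Finally, $ND\ge cL^{-10}\epsilon^{-3/2}$, $D\ge cL^{-6}\epsilon^{-1}$ and $\eta^{-1}\ge c\tau$, which gives the stated threshold. ∎

## F Proof of Proposition 5.3

Let $\Theta=[-\frac12,\frac12]$ and $\pi_\theta(\pm1)=(1\pm\theta/2)/2$. Fix $n\ge4$. In each cycle the state counts $n$ steps and records the sum $S$ of their actions. The chain then enters a waiting state $W_Y$, where $Y\in\{0,1\}$ has mean

$$\tfrac12+\tfrac1{2\sqrt n}\cos(S/\sqrt n+\phi).$$

It leaves that state with probability $1/n$ per step and starts a new cycle. The reward is $1$ in $W_1$ and $0$ elsewhere. From any state, the chain is in $W_0$ at time $2n$ with probability at least $1/128$. So Assumption 4.2 holds for $n=\lfloor\tau/C\rfloor$.

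Put $\chi(\theta)=\cos n^{-1/2}+\mathrm i\frac\theta2\sin n^{-1/2}$. Then

$$J(\theta)=\tfrac14+\tfrac1{4\sqrt n}\,\mathrm{Re}\big(e^{\mathrm i\phi}\chi(\theta)^n\big).$$

Hence $J'(\theta)=\mathrm{Re}(e^{\mathrm i\phi}z(\theta))$, where $|z(\theta)|\ge1/20$. A step of length $1/2$ in a direction determined by $\theta$ is always feasible. For $\phi$ uniform on $[0,2\pi)$, any fixed $\theta$ is therefore $10^{-6}$-stationary with probability at most $\frac12+\frac1\pi\arcsin0.04<0.52$.

Compare with the MDP in which $Y$ is a fair coin, starting at the beginning of a cycle. Each of the at most $T/n$ outcomes contributes divergence at most $1/n$. If $T\le n^2/50$, Pinsker's inequality bounds the total variation distance by $0.1$. The average success probability is then at most $0.62<2/3$. ∎
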